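# WedgeSketch: Node embedding using hashed wedge covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary node embeddings are meant to reveal local structure, such as the number of common neighbors of two nodes. QUINT, due to Bera, Pratap, Verma, Sen and Chakraborty, estimates this number within $\tilde O(\sqrt\psi)$ from $\tilde O(\psi^{5/2})$ bits per node, where $\psi$ is the maximum degree. We replace $\psi$ by the *wedge number* $\kappa\le\psi$, which can be constant in networks of unbounded degree. Our embedding, WedgeSketch, is computable in polynomial time, uses $O(\kappa\log(\psi/\rho))$ bits, and returns the exact count with probability $1-\rho$. We prove that it is near-optimal for every network: any embedding that counts common neighbors on the subgraphs of that network needs $\Omega(\kappa)$ bits. In the worst case its size is optimal in $\kappa$, $\psi$ and $\rho$ simultaneously. We also determine the optimal leading constant for networks of bounded degree. All our lower bounds apply to learned embeddings.

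## 1 Introduction

Link prediction and related tasks often compare two nodes through their common neighbors. A short embedding from which this count can be read is therefore a useful summary of a network. QUINT [1] obtains one by hashing each row of the adjacency matrix separately.

Any row-by-row method has to pay for the maximum degree, since it must be prepared to intersect two arbitrary sets of that size. An encoder that sees the whole network is under no such obligation. We determine how much it can save, network by network, up to a logarithmic factor.

**Major contributions:**

**(i) Exact counts in less space.** WedgeSketch improves both the error and the dimension in the main theorem of [1] (Theorem 4). It also improves on the best bounds we know of from set sketching and graph labeling. The table compares them at constant failure probability.

| Method | Bits per node | Output |
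|---|---|---|
| QUINT [1] | $O(\psi^{5/2})$ | count within $O(\sqrt\psi)$, and whether it is zero |
| Best data-independent sketch [3, 4] | $\Theta(\psi\log\psi)$ | exact count |
| Esperet, Harms, Kupavskii [6] | $O(\mathrm{wcol}_2\log \mathrm{wcol}_2)$ | whether the distance is at most 2 |
| WedgeSketch | $O(\kappa\log\psi)$ | exact count |
| WedgeSketch without counters | $O(\kappa\log 2\kappa)$ | whether the count is zero; whether the distance is at most 2 |

Here $\mathrm{wcol}_2$ is the weak 2-coloring number. We always have $\kappa\le\min\{\psi,\mathrm{wcol}_2\}$, and $\kappa$ can be much smaller than both.

**(ii) Optimality on every network.** For every $G$, counting common neighbors on the subgraphs of $G$ requires $\Omega(\kappa(G))$ bits. Merely detecting a common neighbor requires $\Omega(\kappa/\log 2\kappa)$ bits (Theorem 5). This is our main technical result.

**(iii) Sharp worst-case bounds.** For maximum degree $\psi\to\infty$ and error $\rho\to0$, the optimal dimension is $(1+o(1))\psi\log_2(\psi/\rho)$, with or without learning (Theorem 10). When $\kappa$ is also bounded, it is $\Theta(\kappa\log(\psi/\rho))$ (Corollary 12).

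**Organisation:** Section 2 fixes the model and Section 3 reviews earlier work. Section 4 gives the embedding, Section 5 proves the upper and lower bounds, and Section 6 lists open questions. The paper is theoretical and reports no experiments.

## 2 Problem statement and background

Let $G=\langle V,E\rangle$ be a simple undirected network with $n$ nodes and maximum degree at most $\psi$. We write $N(i)$ for the neighborhood of $i$, and $n_{i,j}=|N(i)\cap N(j)|$ for $i\ne j$. Logarithms are binary unless written $\ln$. Entropy, mutual information and the binary entropy function are denoted by $H$, $I$ and $h$.

**Node embedding problem:** A *scheme of dimension $d$* for a family of networks consists of a random seed $\omega$, an encoder and an estimator. The encoder sees $\omega$ and the whole network, and assigns $\sigma_i\in\{0,1\}^d$ to each node $i$. The estimator computes $\hat n_{i,j}$ from $(\omega,i,j,\sigma_i,\sigma_j)$. Neither is computationally restricted, so learned embeddings stored in $d$ bits are included.

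- The scheme *counts with error $\rho$* if $\Pr[\hat n_{i,j}\ne n_{i,j}]\le\rho$ for every network in the family and all $i\neq j$.
- It *detects with error $\rho$* if, in the same sense, the statements "$\hat n_{i,j}>0$" and "$n_{i,j}>0$" disagree with probability at most $\rho$.
- It is *data-independent* if $\sigma_i$ depends only on $\omega$, $i$ and $N(i)$.

The following is the guarantee we improve. Our proofs do not use it.

**Theorem 1 (Theorem 6, [1]).** *QUINT with $d=\psi^2\sqrt{\frac\psi2\ln\frac2\rho}$ satisfies $|\hat n_{i,j}-n_{i,j}|<14\sqrt{\frac\psi2\ln\frac6\rho}$ with probability at least $1-\rho$. If $n_{i,j}>0$ then $\hat n_{i,j}>0$. If $n_{i,j}=0$ then $\hat n_{i,j}=0$ with probability at least $1-\rho_0$, where $\rho_0=\sqrt{2/(\psi\ln\frac2\rho)}$.*

**Wedge covers:** A *wedge* is an ordered triple $(i,u,j)$ of distinct nodes with $iu,uj\in E$. A *wedge cover* gives each node a list $L(i)\subseteq V\setminus\{i\}$ so that every wedge satisfies
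$$u\in L(i)\cap L(j),\qquad\text{or}\qquad j\in L(i),\qquad\text{or}\qquad i\in L(j).$$
The *wedge number* $\kappa=\kappa(G)$ is the least possible value of $\max_i|L(i)|$. It does not increase when we pass to a subgraph. We assume that $G$ has a wedge, so $\kappa\ge1$ and $\psi\ge2$.

## 3 Related Work

Earlier approaches fall into three groups: (1) data-independent hashing, (2) sketches for graph classes, and (3) hub labelings.

QUINT and its predecessor BinSketch [2] belong to the first group. A data-independent scheme yields a one-way protocol for set intersection. Deciding disjointness of two $\psi$-sets from a large universe in this way takes $\Theta(\psi\log\psi)$ bits [3, 4]; see [5] for additive approximation. These instances are subgraphs of $K_{2,n-2}$, which has $\kappa\le2$. On them WedgeSketch uses $O(\log\psi)$ bits, exponentially fewer than any data-independent scheme. For the same reason, these communication lower bounds do not transfer to our model.

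The closest work is that of Esperet, Harms and Kupavskii [6], in the second group. For subgraph-closed classes, they show that arboricity determines the size of adjacency sketches up to a constant factor. For larger distances they prove a qualitative characterization by bounded expansion, and the upper bound in our table. We obtain a quantitative characterization at distance two, up to logarithmic factors.

In the third group, 2-hop covers [7] and guidance systems [8, 9] represent one shortest path for each pair of nodes, and Dvořák [9] studies a linear programming relaxation. A wedge cover is a variant that represents all paths of length two. Hashing the names in such lists is standard [6]. Our contribution is to identify this variant as the right one, by showing that no embedding of any form does much better.

Several proof ideas have earlier sources. Lemma 6 is a weighted form of the telescoping argument for multilevel diversity coding [10], which rests on Han's inequality. Claim 9 combines sampling at geometric rates, as in radio broadcast [11], with peeling by degree, as in [12]. The shrinking candidate sets in Theorem 10 are in the spirit of Kleitman and Winston [13].

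## 4 WedgeSketch embedding

**First enhancement to QUINT:** A node hashes its list in a wedge cover instead of its whole neighborhood. We find the lists from the following linear program, which has a variable $x_{iv}\geq0$ for each ordered pair of distinct nodes:
$$\text{minimize }\lambda\quad\text{s.t.}\quad x_{iu}+x_{ij}+x_{ji}\ge1\ \text{ for all wedges }(i,u,j),\qquad \sum_v x_{iv}\le\lambda\ \text{ for all } i.\tag{1}$$
Let $\kappa^*$ denote its optimum.

> **Algorithm 1** (embedding all nodes, with error parameter $\rho$)
> 1. Solve (1) and set $L(i)=\{v:x_{iv}\ge1/3\}$. Let $k=\max_i|L(i)|$.
> 2. Choose a uniformly random map $\pi:V\to\{1,\dots,R\}$, where $R=\lceil (k+1)(2k+1)/\rho\rceil$.
> 3. Set $P_i=\pi(L(i)\cap N(i))$ and $M_i=\{(\pi(j),n_{i,j}) : j\in L(i),\ n_{i,j}>0\}$.
> 4. Return $\sigma_i=(\pi(i),P_i,M_i)$ for each $i$.

**Second enhancement to QUINT:** When one node lists the other, the estimator reads a stored counter. It intersects hashed sets only when no counter is found.

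> **Algorithm 2** (number of common neighbors)
> 1. If $M_i$ contains a pair $(\pi(j),c)$ or $M_j$ contains a pair $(\pi(i),c)$, return the largest such $c$.
> 2. Otherwise return $|P_i\cap P_j|$.

## 5 Analysing WedgeSketch

### 5.1 Time and space complexity

**Lemma 2.** *Algorithm 1 runs in polynomial time. Its lists form a wedge cover, and $\kappa^*\le\kappa\le k\le3\kappa^*$.*

*Proof.* Program (1) has polynomial size. The indicator vector of a cover is feasible, so $\kappa^*\le\kappa$. The rounded lists have size at most $3\kappa^*$. Suppose $(i,u,j)$ is a wedge with $j\notin L(i)$ and $i\notin L(j)$. The constraints of $(i,u,j)$ and $(j,u,i)$ then force $x_{iu},x_{ju}>1/3$. ∎

We next compare $\kappa$ with other measures of sparsity. The *h-index* $\eta\le\sqrt{2|E|}$ is the largest integer such that $\eta$ nodes have degree at least $\eta$ [14]. Given an order on $V$, a node $v$ is *weakly 2-reachable* from $i$ if it is the least node of some path of length at most two from $i$ to $v$. The number $\mathrm{wcol}_2$ is the minimum, over orders, of the largest number of nodes so reachable from one node. It is bounded on planar graphs [15].

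**Lemma 3.** *We have $\kappa\le\min\{\psi,\,2\eta,\,\mathrm{wcol}_2\}$. Moreover, $V$ can be ordered so that each node has at most $2\kappa+1$ earlier neighbors.*

*Proof.* For the first bound, take $L(i)=N(i)$. For the second, at most $\eta$ nodes have degree above $\eta$. Let every node list those, and let the remaining nodes also list their neighbors. For the third, list the weakly 2-reachable nodes. The least node of a wedge is then listed by the other two.

Now let $F$ be a subgraph of minimum degree $\delta>\kappa$, and take an optimal cover. Each node $i$ of $F$ has an $F$-neighbor $u\notin L(i)$. Each of the at least $\delta-1$ other $F$-neighbors $j$ of $u$ therefore satisfies $j\in L(i)$ or $i\in L(j)$. There are at most $\kappa|V(F)|$ such unordered pairs in $F$, so $\delta-1\le2\kappa$. Repeatedly removing a node of minimum degree gives the order, in reverse. ∎

For a separation, add a universal node to a large $q$-regular graph of girth at least five on $m$ nodes. Its maximum degree is $m$. Letting the original nodes list their neighbors shows $\kappa\le q+1$.

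In any order, take an original edge $vu$ with $v<u$ and extend it to an original path $v,u,j$. The least node of this path is an endpoint. This produces at least $mq(q-1)/4$ distinct pairs of endpoints, so $\mathrm{wcol}_2\ge q(q-1)/4$.

### 5.2 Estimating lower order proximities

**Theorem 4.** *Let $0<\rho\le1/2$. WedgeSketch has dimension $O(\kappa\log(\psi/\rho))$, and for all $i\ne j$:*

1. *$\hat n_{i,j}=n_{i,j}$ with probability at least $1-\rho$;*
2. *if $n_{i,j}>0$, then $\hat n_{i,j}>0$ with certainty.*

*If every stored counter is replaced by 1, the scheme has dimension $O(\kappa\log(\kappa/\rho))$ and detects with error $\rho$.*

*Proof.* An embedding holds at most $2k+1$ hash values and $k$ counters, each counter at most $\psi$. Since $k\le3\kappa\le3\psi$, both dimensions follow.

The set $L(i)\cup L(j)\cup\{i,j\}$ has at most $2k+2$ elements. So $\pi$ is injective on it except with probability $\binom{2k+2}{2}/R\le\rho$. Assume it is injective. If Algorithm 2 finds a counter, that counter is $n_{i,j}$. Otherwise, either $n_{i,j}=0$ or neither node lists the other. In both cases all common neighbors lie in $L(i)\cap L(j)$, and hence $|P_i\cap P_j|=n_{i,j}$.

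For part 2, let $n_{i,j}>0$ and let $\pi$ be arbitrary. All stored counters are positive. If none is found, then neither node lists the other, and $\pi(u)\in P_i\cap P_j$ for every common neighbor $u$. Replacing the counters by 1 does not change whether the output is positive. ∎

Running the scheme with error $\min\{\rho,\rho_0\}$ gives every conclusion of Theorem 1, still in dimension $O(\kappa\log(\psi/\rho))$.

First-order proximity is handled as in [6]. Each node also stores a fresh hash of itself and of its earlier neighbors from Lemma 3, with range $\lceil(4\kappa+2)/\rho\rceil$. An edge is then always reported, and a non-edge is reported with probability at most $\rho$. This costs $O(\kappa\log(\kappa/\rho))$ further bits.

### 5.3 Optimality on every network

A lower bound for a single network is impossible, since the answers could be built into the estimator. We therefore ask that the scheme keep working, with new embeddings, when edges are deleted. The scheme may otherwise be tailored to $G$.

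**Theorem 5.** *Let $G$ be any network with wedge number $\kappa\geq 1$, and let $0\le\rho<1/2$. Consider a scheme of dimension $d$ for the spanning subgraphs of $G$.*

1. *If it counts with error $\rho$, then $d\ge(1-h(\rho))\,\kappa/1944$.*
2. *If it detects with error $\rho$, then $d\ge(1-h(\rho))\,\kappa/(5184\log(24\kappa))$.*

The dual of (1) will assign weights to the nodes, and these may span many scales. The next lemma handles all scales at once without losing a factor for their number.

Let $w_v\ge0$ with $\sum_vw_v=1$. Let $T(t)$ contain each node $v$ independently with probability $1-e^{-tw_v}$, independently of all other random variables. Write $\sigma_T=(\sigma_v)_{v\in T}$. Below, entropies are computed for fixed $T$ and then averaged over $T$.

**Lemma 6.** *Let the $\sigma_v$ be random $d$-bit strings, jointly distributed with $W,B_1,\dots,B_m$. If $0<t_1\le\dots\le t_m$, then*
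$$\sum_{i=1}^m\frac1{t_i}\,\mathbb E\, I\big(B_i;\sigma_{T(t_i)}\mid W,B_{<i}\big)\le d.$$

*Proof.* Put $\Phi_i(t)=\mathbb E\,H(\sigma_{T(t)}\mid W,B_{\le i})$, a smooth function with $\Phi_i(0)=0$. The set $T(t+a)$ is distributed as $T(t)\cup T'(a)$, where $T'$ is an independent copy. Hence
$$\Phi_i(t+a)-\Phi_i(t)=\mathbb E\,H(\sigma_{T'(a)}\mid\sigma_{T(t)},W,B_{\le i}).$$
The sets $T(t)$ can be coupled to grow with $t$, so the right side is non-increasing in $t$. Thus $\Phi_i$ is concave, and $\Phi_i(t)/t$ is non-increasing. With $t_{m+1}=t_m$, the $i$-th summand is
$$\frac{\Phi_{i-1}(t_i)-\Phi_i(t_i)}{t_i}\le\frac{\Phi_{i-1}(t_i)}{t_i}-\frac{\Phi_i(t_{i+1})}{t_{i+1}}.$$
The sum telescopes to at most $\Phi_0(t_1)/t_1\le d\,\mathbb E|T(t_1)|/t_1\le d$. ∎

*Proof of Theorem 5.* We begin with three steps common to both parts.

**Dual weights.** By duality for (1), there are node weights $w_v\ge0$ of total 1 and wedge flows $f_{iuj}\ge0$ of total $\kappa^*$ with the following property. The wedges whose constraints contain the variable $x_{iv}$ carry total flow at most $w_i$. Applying this to $x_{iu}$, $x_{ij}$ and $x_{ji}$ gives
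$$\sum_jf_{iuj}\le w_i,\qquad\sum_uf_{iuj}\le\min\{w_i,w_j\}.\tag{2}$$

**Three layers.** By averaging, some partition $V=X\cup Y\cup Z$ has at least $1/27$ of the flow on wedges in $X\times Y\times Z$. Put $D=2\kappa+1$. Split the $Y$–$Z$ edges into two classes, according to which side holds the later endpoint in the order of Lemma 3.

For one class $E'$, the wedges $(i,u,j)\in X\times Y\times Z$ with $uj\in E'$ carry flow at least $\kappa^*/54\ge\kappa/162$. Call these wedges *retained*. By construction,
$$\text{in }E',\text{ all nodes of }Y\text{ have degree}\le D,\ \text{ or all nodes of }Z\text{ have degree}\le D.\tag{3}$$

Nodes of weight zero start no flow, so we discard them from $X$. Number the rest $1,\dots,m$ in non-increasing order of weight. For $i\in X$, put
$$Y_i=N(i)\cap Y,\qquad T_i=T(1/w_i),\qquad p_{ij}=\Pr[j\in T_i]=1-e^{-w_j/w_i}.$$

Let $\Gamma_i$ be the bipartite graph of the edges of $E'$ between $Y_i$ and $Z$. Give each $u\in Y_i$ cost 1 and each $j\in Z$ cost $p_{ij}$. Let $\tau_i$ be the least cost of a vertex cover of $\Gamma_i$.

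Every retained wedge starting at $i$ meets this cover. Also $\min\{w_i,w_j\}\le2w_ip_{ij}$. By (2), these wedges carry flow at most $2w_i\tau_i$. Therefore
$$\sum_{i\in X}w_i\tau_i\ge\kappa/324.\tag{4}$$

**A random subgraph.** A *background* $\beta$ consists of an edge set $C\subseteq E'$ and sets $U_i\subseteq Y_i$ for $i\in X$. Its distribution will be chosen separately for the two parts. Given $\beta$, let the $B_i\subseteq U_i$ be independent uniformly random subsets. We apply the scheme, with an independent seed, to the spanning subgraph with edge set
$$C\cup\{iu:i\in X,\ u\in B_i\}.$$

For $i\in X$ and $j\in Z$, the count $n_{i,j}$ in this subgraph is the number of $C$-neighbors of $j$ in $B_i$. Let $\alpha_{ij}$ be its parity in part 1, and the indicator that it is positive in part 2.

For fixed $\beta$, call $J\subseteq Z$ *free for $i$* if the bits $(\alpha_{ij})_{j\in J}$ are independent and uniform. Let $r_i$ be the largest size of a subset of $T_i\cap Z$ that is free for $i$.

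**Claim 7.** *For any distribution of backgrounds, $d\ge\frac12(1-h(\rho))\sum_{i\in X}w_i\,\mathbb E r_i$.*

*Proof.* Fix $\beta$, a value $T$ of $T_i$ with $i\in T$, and a largest free set $J\subseteq T\cap Z$. The bits $(\alpha_{ij})_{j\in J}$ are functions of $B_i$, and they remain independent and uniform given $(\omega,B_{<i})$. Each is predicted from $(\omega,\sigma_T)$ with error at most $\rho$. Subadditivity and Fano's inequality give, for this $\beta$,
$$I(B_i;\sigma_T\mid\omega,B_{<i})\ge(1-h(\rho))|J|.$$
The event $i\in T_i$ has probability $1-1/e\geq1/2$ and is independent of $r_i$. Now apply Lemma 6 with $W=(\omega,\beta)$ and $t_i=1/w_i$. ∎

By (4), it remains to find backgrounds for which $\mathbb Er_i$ is comparable to $\tau_i$ for all $i$ at once.

**Claim 8.** *In part 1, some distribution of backgrounds gives $\mathbb Er_i\ge\tau_i/3$ for all $i\in X$.*

*Proof.* Take $U_i=Y_i$, and put each edge of $E'$ in $C$ independently with probability $1/2$. View $C$ as a $Y\times Z$ matrix over $\mathbb F_2$.

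Fix $i$. We grow sets $K\subseteq Y_i$ and $J\subseteq T_i\cap Z$, initially empty, keeping the submatrix $C[K,J]$ invertible. Scan the nodes $j\in Z$ in turn. Call $j$ *live* if, at its turn, it has a $\Gamma_i$-neighbor outside $K$. For a live $j$, choose such a neighbor $u$, and then reveal column $j$ and whether $j\in T_i$. Add $u$ to $K$ and $j$ to $J$ if $j\in T_i$ and the enlarged submatrix is invertible.

The new determinant is affine in the fresh uniform bit $C_{uj}$, with coefficient $\det C[K,J]=1$. So a live $j$ is added with conditional probability $p_{ij}/2$, and
$$\mathbb E\sum_{j\text{ live}}p_{ij}=2\,\mathbb E|J|.$$

The final $K$ together with the live nodes covers $\Gamma_i$. Since $|K|=|J|$, we get $\tau_i\le3\,\mathbb E|J|$. The columns in $J$ are linearly independent on $Y_i$, so $J$ is free for $i$. ∎

**Claim 9.** *In part 2, some distribution of backgrounds gives $\mathbb Er_i\ge\tau_i/(8(\ell+2))$ for all $i\in X$, where $\ell=\lceil\log D\rceil$.*

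*Proof.* Choose $s$ uniformly from $\{0,\dots,\ell+1\}$. Put each edge of $E'$ in $C$ independently with probability $2^{-\min\{s,\ell\}}$. Fix $i$. We will define $U_i$ from $s$ and $C$ only.

Call $j$ *private to $u$* if $u$ is the only $C$-neighbor of $j$ in $U_i$. In that case $\alpha_{ij}$ indicates whether $u\in B_i$. Hence $r_i$ is at least the number of $u\in U_i$ with a private node in $T_i$. Let $g_s$ be the expectation of this number given $s$. It suffices to prove $\sum_sg_s\ge\tau_i/8$.

We use two elementary inequalities: $(1-1/q)^{q-1}\ge1/e$ for integers $q\ge1$, and $1-e^{-a/e}\ge\frac14\min\{1,a\}$ for $a\ge0$.

*The case $s=\ell+1$.* Call $j\in Z$ *heavy* if its degree in $\Gamma_i$ exceeds $2^\ell$. If a heavy node exists, then by (3) every node of $Y$ has degree at most $2^\ell$ in $E'$. So each $\Gamma_i$-neighbor of a heavy $j$ has $j$ as its only $C$-neighbor with probability at least $2^{-\ell}/e$. These events are independent, so with probability at least $1/4$ one of them occurs.

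Let $U_i$ contain one such neighbor for each heavy $j$ that has one. These neighbors are distinct, and each such $j$ is private to its own. Thus
$$g_{\ell+1}\ge\tfrac14\sum_{j\text{ heavy}}p_{ij}.$$

*The cases $s=\ell,\ell-1,\dots,0$.* We construct decreasing sets $Y^s$ and $Z^s$ such that every node of $Z^s$ has at most $2^s$ neighbors in $Y^s$. Neighbors and degrees here refer to $\Gamma_i$. Start with $Y^\ell=Y_i$, and let $Z^\ell$ consist of the nodes of $Z$ that are not heavy. Given $Y^s$ and $Z^s$, put
$$a_u=2^{-s}\sum_{j\in Z^s,\ j\sim u}p_{ij},\qquad Y^{s-1}=\{u\in Y^s:a_u<1\},\qquad Z^{s-1}=\{j\in Z^s:\deg_{Y^{s-1}}(j)\le2^{s-1}\}.$$

When $s$ is drawn, take $U_i=Y^s$. Fix $u\in Y^s$. For its neighbors $j\in Z^s$, the events "$j\in T_i$ and $j$ is private to $u$" are independent, and each has probability at least $p_{ij}2^{-s}/e$. Consequently
$$4g_s\ge\sum_{u\in Y^s}\min\{1,a_u\}=|Y^s\setminus Y^{s-1}|+2^{-s}\sum_{j\in Z^s}p_{ij}\deg_{Y^{s-1}}(j)\ge|Y^s\setminus Y^{s-1}|+\frac12\sum_{j\in Z^s\setminus Z^{s-1}}p_{ij}.$$

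So $8g_s$ is at least the cost of the nodes removed at step $s$. No edge joins $Y^{-1}$ to $Z^{-1}$. The heavy nodes and the removed nodes therefore cover $\Gamma_i$, and $8\sum_sg_s\ge\tau_i$. ∎

Part 1 follows from (4) and Claims 7 and 8. Part 2 follows from (4), Claims 7 and 9, and $\ell+2\le\log(24\kappa)$. ∎

The proof queries only non-adjacent pairs, so part 2 also applies to sketches that decide whether the distance is at most two. Consider any subgraph-closed class whose largest wedge number is $\kappa$. By Section 5.2 and Theorem 5, the optimal size of such a sketch with error $1/3$ lies between $\Omega(\kappa/\log2\kappa)$ and $O(\kappa\log2\kappa)$.

### 5.4 Optimality in the worst case

We now show that the logarithm in Theorem 4 is necessary, starting with the family considered in [1]. Part 1 below is the folklore hashing bound. Part 2 shows that an encoder with access to the whole network cannot improve even its leading constant.

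**Theorem 10.** *Let $\psi\ge2$, $0<\rho\le1/34$ and $m\ge\psi^2/\rho$. Consider the networks with $2m$ nodes and maximum degree at most $\psi$.*

1. *A data-independent scheme of dimension at most $\psi\log(\psi/\rho)+4\psi$ counts with error $\rho$, and never returns zero when $n_{i,j}>0$.*
2. *Every scheme that detects with error $\rho$ has $d\ge(1-34\rho)(\psi-1)\log(\psi/\rho)-12\psi$.*

*Proof of the first part.* Hash the nodes by a random map $\pi$ into $R=\lceil2\psi^2/\rho\rceil$ values. Store $\pi(N(i))$, and return the size of the intersection of the stored sets. A collision on $N(i)\cup N(j)$ has probability at most $\rho$. There are at most $(eR/\psi)^\psi\le(3e\psi/\rho)^\psi$ possible stored sets, which gives the dimension. ∎

*Proof of the second part.* Take $m$ left and $m$ right nodes, each side indexed by $[m]=\{1,\dots,m\}$. A tuple $\phi=(\phi_1,\dots,\phi_\psi)$ of permutations defines a network in which the right node $u$ is adjacent to the left nodes $\phi_1(u),\dots,\phi_\psi(u)$. Repeated edges are merged.

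Say that $S\subseteq[m]$ *captures $u$ at time $t$* if $\phi_b(u)\in S$ for at least $t/2$ indices $b\le t$. Call $\phi$ *spreading* if, for each $1\le t\le\psi$, every $S$ with $|S|\le m/16$ captures at most $40|S|/t$ nodes at time $t$.

**Claim 11.** *At least half of all tuples are spreading.*

*Proof.* Counting incidences shows that $S$ captures at most $2|S|$ nodes. So we may assume $t>20$ and $s=|S|\ge1$. Put $x=s/m\le1/16$ and $a=\lfloor40s/t\rfloor+1$. Then $a\le2s$ and $ta>40s$.

If $S$ captures $a$ given nodes, at least half of their $ta$ values lie in $S$. For uniformly random permutations this has probability at most
$$2^{ta}x^{ta/2}\le x^{ta/4}\le x^{10s}.$$
There are at most $\binom ms\binom m{2s}\le(e/x)^{3s}\le x^{-6s}$ choices of $S$ and of these nodes. Also $x^s\le1/m$, because $(s/m)^s$ decreases on $1\le s\le m/e$. Summing $x^{4s}\le m^{-4}$ over $s$ and $t$ gives at most $m^{-2}\le1/2$. ∎

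Let $\phi$ be uniform among the spreading tuples, so that $H(\phi)\ge\psi m\log(m/e)-1$. Let $\sigma$ denote the embeddings of all left nodes. We show that $\sigma$ confines each successive neighbor of a right node to a small set of candidates.

For a left node $v$, a right node $u$ and $1\le t<\psi$, define
$$S_v=\{v\}\cup\{\text{left }v'\ne v:\hat n_{v,v'}>0\},\qquad Q_{t,u}=\{v:|S_v|\le m/16\text{ and }S_v\text{ captures }u\text{ at time }t\}.$$
The set $Q_{t,u}$ is determined by $(\omega,\sigma,\phi_{\le t})$.

For each fixed $\phi$ we have $\mathbb E|S_v|\le\psi^2+\rho m\le2\rho m$. Spreading therefore gives
$$\sum_u\mathbb E|Q_{t,u}|\le\frac{40}t\sum_v\mathbb E|S_v|\le mq_t,\qquad\text{where }q_t=\frac{80\rho m}t.\tag{5}$$

Next fix $\phi$ and put $v=\phi_{t+1}(u)$. By Markov's inequality, $|S_v|>m/16$ with probability at most $32\rho$. Each $\phi_b(u)$ equals $v$ or shares the neighbor $u$ with $v$, so it lies outside $S_v$ with probability at most $\rho$. By Markov's inequality again, $S_v$ fails to capture $u$ at time $t$ with probability at most $2\rho$. Hence
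$$\Pr[\phi_{t+1}(u)\in Q_{t,u}]\ge1-34\rho.$$

We describe $\phi_{t+1}(u)$ by one bit saying whether it lies in $Q_{t,u}$, followed by its position in $Q_{t,u}$ or in $[m]$. Since $\log|Q_{t,u}|\le\log q_t+|Q_{t,u}|/q_t$, we obtain
$$H(\phi_{t+1}(u)\mid\omega,\sigma,\phi_{\le t})\le\log m-(1-34\rho)\log\frac t\rho+1+\log80+\frac{\mathbb E|Q_{t,u}|}{q_t}.$$
By (5), the last three terms together average to less than 9 over $u$.

The seed is independent of $\phi$, and $H(\sigma)\le md$. The chain rule now yields
$$\psi m\log\frac me-1\le md+m\log m+m\sum_{t=1}^{\psi-1}\Big(\log m-(1-34\rho)\log\frac t\rho+9\Big).$$
Divide by $m$, and use $(\psi-1)!\ge(\psi/e)^{\psi-1}$ and $9+2\log e<12$. This gives the stated bound. ∎

For fixed $\rho$, the probability $\rho_0$ in Theorem 1 is $\Theta(\psi^{-1/2})$. Apply Theorem 10 with error $\rho_0$. On large networks, the least dimension in which any embedding achieves the conclusions of Theorem 1 is then
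$$\tfrac32\,\psi\log\psi\pm O(\psi).$$

**Corollary 12.** *Let $2\le k\le\psi$ and $0<\rho\le1/3$. On the family of all networks with wedge number at most $k$ and maximum degree at most $\psi$, the optimal dimension for counting with error $\rho$ is $\Theta(k\log(\psi/\rho))$.*

*Proof.* Theorem 4 gives the upper bound. For the lower bound, take a scheme of dimension $d$. We prove two inequalities.

First, the family contains all networks of maximum degree at most $k$. A majority vote over $O(1)$ independent copies of the scheme detects with error $\rho'=\min\{\rho,2^{-100}\}$. By Theorem 10 these copies have total dimension at least
$$\tfrac k4\log(k/\rho')-12k\ge\tfrac k8\log(k/\rho').$$
So $d=\Omega(k\log(k/\rho))$, and in particular $d=\Omega(k)$.

Second, replace each edge $ij$ of $K_{k,k}$ by $c_{ij}$ internally disjoint paths of length two. Here the $c_{ij}$ are independent and uniform in $\{0,\dots,\lfloor\psi/k\rfloor\}$, and isolated nodes pad the network to a fixed size. Let each left node list the $k$ right nodes, and each middle node its two neighbors. This is a wedge cover, so the network is in the family.

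Since $n_{i,j}=c_{ij}$, Fano's inequality applied to the embeddings of the $2k$ original nodes gives
$$2kd\ge k^2\Big(\tfrac23\log(\psi/k)-1\Big).$$
Thus $k\log(\psi/k)=O(d+k)=O(d)$. Adding the two bounds completes the proof. ∎

## 6 Conclusion and open questions

Up to a logarithmic factor, the wedge number determines how many bits per node are needed to count common neighbors on the subgraphs of any network. WedgeSketch meets this bound, and its logarithmic factor is unavoidable in the worst case.

The saving has a price. QUINT is built in one pass and merged by bitwise OR, whereas WedgeSketch first solves a linear program on the whole network. Can a good wedge cover be maintained quickly as edges arrive?

Two further questions remain. We do not know whether the factor $\log(24\kappa)$ in part 2 of Theorem 5 can be removed. We also do not know whether covers of longer paths characterize the higher-order proximities considered in [1].
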